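\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\hat O}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\hel}{hel}

\begin{document}
\title{Sharp Quantization Bounds for Finite Memory Policies\\ in POMDPs with Continuous Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kara, Bayraktar and Y\"uksel bound the loss of a finite window policy with quantized observations by a filter stability term plus a quantization term. For $M$ bins in dimension $n$ and effective horizon $H=1/(1-\beta)$, their quantization term has order $H^2M^{-1/n}$. We replace it by a one-stage quantity that needs no regularity assumption. For every channel, quantizer and discount factor, this quantity equals the worst-case loss over dynamics and costs up to universal constants. For smooth nondegenerate channels the optimal order is $\min\{H,H^{3/2}M^{-2/n}\}$. For a Gaussian channel with a uniform quantizer we find the exact limit of the worst-case loss. We also obtain a finite window bound that uses the stability of the unquantized filter in place of the quantized one.
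\end{abstract}

\section{Introduction}

In a partially observed Markov decision process (POMDP) with continuous observations, a controller cannot store everything it has seen. A practical remedy is to quantize each observation, keep a window of recent data, and solve the resulting finite model. This paper determines what the quantization costs. We first review the related work.

For finite observation spaces, \cite{KY22,KY23} prove near optimality of finite window policies under filter stability. Refinements and learning guarantees appear in \cite{DKY24,JK}. Our starting point is the extension to continuous observations in \cite{KBY}. Suppose the channel density is $\alpha$-Lipschitz on a compact set, and the bins have diameter at most $L_\Y$. Theorem~6 of \cite{KBY} bounds the loss of the finite window policy by
\begin{equation}\label{old}
\frac{\beta}{(1-\beta)^2}\|c\|_\infty\,\alpha L_\Y+\frac{2\|c\|_\infty}{1-\beta}\sum_{t\ge0}\beta^tL_t ,
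\end{equation}
where $L_t$ measures the stability of the quantized filter. The later study \cite{DKY25} treats joint state and observation quantization, including average cost problems under contraction conditions. Its errors are also linear in the resolution. Near optimality of observation quantization for controlled diffusions is shown in \cite{DPY}.

For a single decision, the worst-case loss from degrading an observation is Le Cam's deficiency \cite{LeCam}. Orderings of experiments for discounted problems are studied in \cite{RV}. The total variation distance between two given product measures is characterized up to constants in \cite{AKVZ}. Our problem differs in that the controller may process its quantized data in any causal way, and its actions affect the states. Second order effects of fine quantization are classical in detection and estimation \cite{Poor}.

\medskip\noindent{\bf Contributions.} Write $H=1/(1-\beta)$. In Section~\ref{sec:q} we define a horizon dependent deficiency $\Delta_H$ of a quantizer. Theorem~\ref{thm:char} shows that the worst-case loss, for costs in $[0,1]$, lies between $\frac1{13}H\min\{1,\Delta_H\}$ and $\frac54H\min\{1,\Delta_H\}$.

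Theorem~\ref{thm:rates} gives rates. Under the assumptions of \cite{KBY}, the quantization loss of each fixed model is $o(L_\Y)$. With one more derivative on a convex domain, it is $O(H^2L_\Y^2)$ for bins of any shape. With the best $M$ bins, the worst-case loss of a smooth nondegenerate channel has order $\min\{H,H^{3/2}M^{-2/n}\}$. Theorem~\ref{thm:gauss} gives the exact limit for Gaussian noise.

Section~\ref{sec:main} combines these results with finite memory. Theorem~\ref{thm:main} replaces the first term of \eqref{old} by the optimal one and does not increase the second. It also gives a bound in terms of the unquantized filter, which \cite[Theorem~5]{KBY} provides only in the limit $L_\Y\to0$.

Several tools are borrowed. The triangular reconstruction kernel is the frequency polygon \cite{Scott}, which was used to bound deficiencies in \cite{Carter,Mar}. Saving a factor $\sqrt H$ by accounting for variances is familiar from \cite{AMK}. The lower bounds use Le Cam's minimax argument together with betting and hedging constructions in the style of \cite{SV}. Bins of arbitrary shape are handled by Nummelin splitting \cite{Num}.

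\subsection{Distances between Probability Measures}

We write $Pf=\int f\,dP$, $\osc f=\sup f-\inf f$ and $\|P-Q\|_{TV}=\sup_{|f|\le1}|Pf-Qf|$. Let $\chi(Q|P)=\|dQ/dP-1\|_{L^2(P)}$, which is infinite unless $Q\ll P$. Let $\hel(P,Q)=\|\sqrt p-\sqrt q\|_2$, where $p,q$ are densities. For a real $H\ge1$, define
\[
d_H(P,Q)=H\sup\{|Pf-Qf|:\ \osc f\le1,\ \Var_Pf\le1/H\}.
\]

\begin{lemma}\label{lem:dist}
$d_H(P,Q)\le\min\big\{\tfrac H2\|P-Q\|_{TV},\ \sqrt H\chi(Q|P),\ 2\sqrt H\hel(P,Q)+H\hel(P,Q)^2\big\}$.
\end{lemma}
\begin{proof}
The first bound uses only $\osc f\le1$. For the others take $Pf=0$, so that $|f|\le1$ and $Pf^2\le1/H$. Apply Cauchy--Schwarz, in the last case after writing $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$.
\end{proof}

\section{The Partially Observed Model and Its Finite Window Approximation}

The state space $\X$ and the observation space $\Y$ are standard Borel. As in \cite{KBY}, the action set $\U$ is finite and the cost $c$ is bounded and measurable. The system evolves by
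\[
X_0\sim\mu,\qquad Y_t\sim O(\cdot|X_t),\qquad X_{t+1}\sim\mathcal T(\cdot|X_t,U_t).
\]
We abbreviate $O_x=O(\cdot|x)$. A policy $\gamma$ chooses $U_t$ as a measurable function of $(Y_{[0,t]},U_{[0,t-1]})$. For $\beta\in(0,1)$, put
\[
J(\mu,O,\gamma)=E\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad J^*(\mu,O)=\inf_\gamma J(\mu,O,\gamma).
\]
Independent randomization does not lower the infimum, by Fubini's theorem. A discounted Borel MDP with bounded cost and finitely many actions has an optimal stationary policy \cite{Bla}. By the belief reduction \cite{Yus}, the infimum is therefore attained.

\subsection{The Finite Window MDP}

We recall the construction of \cite{KY23,KBY}. Fix a window length $N$ and a probability measure $\pi^*$ on $\X$. Let $z_t$ be the conditional law of $X_t$ given the whole history. For $t\ge N$, let $z_t^N$ be the one computed from the window $(Y_{[t-N,t]},U_{[t-N,t-1]})$ with prior $\pi^*$ on $X_{t-N}$. We fix a measurable version defined for all windows.

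The \emph{window MDP} has the window as its state and $\int c(x,u)z_t^N(dx)$ as its cost. It draws the next observation from $z_t^N\mathcal T_uO$, where $\mathcal T_u=\mathcal T(\cdot|\cdot,u)$, and then shifts the window. Let $\gamma^N$ be an optimal stationary policy for it.

A fixed warm-up policy acts at times $0,\dots,N-1$, and $\mu_N$ denotes the law of $X_N$. If $\gamma$ acts from time $N$ on, write
\[
J_N(O,\gamma)=E\sum_{t\ge0}\beta^tc(X_{N+t},U_{N+t}),\qquad J_N^*(O)=\inf_\gamma J_N(O,\gamma).
\]
Here $\gamma$ may use the warm-up data, so $J_N^*(O)\le J^*(\mu_N,O)$. Filter stability is measured by
\[
L_t(O)=\sup_\gamma E\|z_{N+t}-z^N_{N+t}\|_{TV},\qquad
\Lambda_N(O)^2=\frac1H\sum_{t\ge0}\beta^t\sup_\gamma E\|z_{N+t}-z^N_{N+t}\|_{TV}^2 .
\]
With $\kappa(O)=\sup_{x,x'}\chi(O_x|O_{x'})$, set
\[
\mathcal E_N(O)=\min\Big\{H\sum_{t\ge0}\beta^tL_t(O),\ \big(H+\sqrt2\,\kappa(O)H^{3/2}\big)\Lambda_N(O)\Big\}.
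\]
The second entry is omitted if $\kappa(O)=\infty$.

\begin{prop}\label{prop:win}
For every channel, $J_N(O,\gamma^N)-J_N^*(O)\le\osc(c)\,\mathcal E_N(O)$.
\end{prop}

The first entry gives the bound of \cite[Theorem~3.3]{KY23}. The second follows from a standard relative entropy argument. Appendix~\ref{app:win} proves both.

\section{Performance Loss under Quantized Observations}\label{sec:q}

A quantizer $\psi$ is given by a Borel partition $B_1,\dots,B_M$ of $\Y$, with $\psi=i$ on $B_i$. It defines the channel $\Oh(i|x)=O(B_i|x)$. A \emph{reconstruction} is a family $K=(K_1,\dots,K_M)$ of probability measures on $\Y$, where $K_i$ need not be supported on $B_i$. A controller who sees $i$ and samples from $K_i$ simulates the channel
\[
O^K_x=\sum_iO(B_i|x)K_i .
\]
Hence $J^*(\mu,\Oh)\le J(\mu,O^K,\gamma)$ for all $K$ and $\gamma$. Define
\[
\Delta_H=\Delta_H(O,\psi)=\inf_K\sup_{x\in\X}d_H(O_x,O^K_x).
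\]
For $H=1$ this is Le Cam's deficiency.

\subsection{Characterization of the Worst-Case Loss}

A \emph{model with sensor $O$} is a POMDP on any standard Borel state space $\X'$ whose channel is $O(\cdot|b(x'))$ for some measurable $b:\X'\to\X$. Its prior, dynamics and finite action set are arbitrary, and its cost satisfies $\osc(c)\le1$. The normalized worst-case loss is
\[
\ell_\beta(O,\psi)=\frac1H\sup\big\{J^*(\mu,\Oh)-J^*(\mu,O):\ \text{models with sensor }O\big\}.
\]

\begin{theorem}\label{thm:char}
For every $O$, $\psi$ and $\beta$,
\[
\tfrac1{13}\min\{1,\Delta_H\}\le\ell_\beta(O,\psi)\le\tfrac54\min\{1,\Delta_H\}.
\]
\end{theorem}

We need one lemma for each direction.

\begin{lemma}\label{lem:comp}
Let $H'\ge1$, and suppose that $d_{H'}(O_x,O'_x)\le\varepsilon\le1$ for all $x$. Then, for every policy and every $t$,
\[
E^{O'}c(X_t,U_t)-E^{O}c(X_t,U_t)\le\osc(c)\,\varepsilon\Big(\frac14+\frac{t+1}{H'}\Big).
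\]
\end{lemma}

\begin{proof}
We may assume that $F=c(X_t,U_t)\in[0,1]$. Let $P=O_x$ and $Q=O'_x$. If $\osc f\le1$, rescaling $f$ gives
\[
Qf-Pf\le\frac\varepsilon{H'}\max\{1,\sqrt{H'\Var_Pf}\}\le\frac\varepsilon{H'}+\frac\varepsilon4\Var_Pf .
\]
The function $\varphi(v)=v+\varepsilon v(1-v)$ is concave and $2$-Lipschitz, and it maps $[0,1]$ into itself. For $V:\Y\to[0,1]$ we have $P\varphi(V)=\varphi(PV)-\varepsilon\Var_PV$ and $\Var_P\varphi(V)\le4\Var_PV$. With $f=\varphi(V)$ the variance terms cancel, leaving
\begin{equation}\label{step}
Q\varphi(V)\le\varphi(PV)+\varepsilon/H'.
\end{equation}

Reveal $X_0,Y_0,\dots,X_t,Y_t$ one variable at a time. For each partial trajectory, let $V$ be the expectation of $F$ when the trajectory is completed using the channel $O$. It is defined everywhere, by integrating the kernels. Now run the system with $O'$. Revealing a state does not increase the mean of $\varphi(V)$, by Jensen's inequality. Revealing an observation increases it by at most $\varepsilon/H'$, by \eqref{step}. Therefore
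\[
E^{O'}F\le E^{O'}\varphi(F)\le\varphi(E^OF)+\frac{(t+1)\varepsilon}{H'}\le E^OF+\frac\varepsilon4+\frac{(t+1)\varepsilon}{H'}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bet}
Let $0<D<\min\{1,\Delta_H\}$. There exist a finitely valued random index $\Theta$, states $x_j$, a finite set $\U$, a payoff $r(j,u)\in[-2,2]$ and a measurable map $a:\Y\to\U$ with the following properties. If $Y\sim O(\cdot|x_\Theta)$, then
\begin{gather}
E\,r(\Theta,\hat a(\psi(Y)))\le0\quad\text{for every }\hat a:\{1,\dots,M\}\to\U,\label{unfair}\\
D/H\le E\,r(\Theta,a(Y))\le1/H,\qquad E\,r(\Theta,a(Y))^2\le2/H.\label{fair}
\end{gather}
\end{lemma}

The proof is given in Appendix~\ref{app:bet}.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The upper bound is trivial if $\Delta_H\ge1$. Otherwise apply Lemma~\ref{lem:comp} with $H'=H$ and $O'=O^K$ for a nearly optimal $K$. The bound follows from $\sum_t\beta^t(\frac14+\frac{t+1}H)=\frac54H$.

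For the lower bound, assume $\Delta_H>0$. We let the controller play the bet of Lemma~\ref{lem:bet} repeatedly. The state is $(\Theta_t,W_t)$. The $\Theta_t$ are independent copies of $\Theta$, independent of $W_0$, and $W_t\in[0,1]$ is a hidden wealth. The observation has law $O(\cdot|x_{\Theta_t})$. The stage cost is $1-W_t^+$, where
\[
W_t^+=W_t+\tfrac12W_t(1-W_t)\,r(\Theta_t,U_t)\in[0,1].
\]
With probability $\rho$, independently of everything else, the wealth is reset to $W_{t+1}=\frac12$. Otherwise $W_{t+1}=W_t^+$. Resets are needed only in Section~\ref{sec:main}.

Put $w_t=\frac12+(1-\rho)^t(EW_0-\frac12)$. The pair $(\Theta_t,Y_t)$ is independent of $W_t$ and the earlier data. So \eqref{unfair} gives $EW_t^+\le EW_t$ under every quantized policy. By induction, $EW_t^+\le w_t$.

Now use $U_t=a(Y_t)$. Let $m_1,m_2$ be the two moments in \eqref{fair}, and let $A_t=E[W_t(1-W_t)]$. Expanding the product gives
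\[
E[W_t^+(1-W_t^+)]=A_t+\tfrac{m_1}2E[W_t(1-W_t)(1-2W_t)]-\tfrac{m_2}4E[W_t^2(1-W_t)^2]\ge\big(1-\tfrac5{8H}\big)A_t .
\]
Thus $A_{t+1}\ge(1-\rho)(1-\frac5{8H})A_t+\rho/4$. The gain $G_t=EW_t^+-w_t$ satisfies $G_t=(1-\rho)G_{t-1}+m_1A_t/2$, with $G_{-1}=0$. Summing both recursions against $\beta^t$ yields
\begin{equation}\label{gain}
J^*(\mu,\Oh)-J^*(\mu,O)\ge\sum_t\beta^tG_t\ge\frac D{2H}\cdot\frac1{1/H+\rho}\cdot\frac{A_0+\beta H\rho/4}{13/(8H)+\rho}.
\end{equation}
For $\rho=0$ and $W_0=\frac12$, the right side is $DH/13$. Let $D\uparrow\min\{1,\Delta_H\}$.
\end{proof}

\subsection{Rates under Regularity of the Channel}

For $\Y\subset\R^n$, let $L_\Y$ be the largest bin diameter. The first assumption is that of \cite{KBY}.

\begin{assumption}\label{a1}
The set $\Y\subset\R^n$ is compact, and $O(dy|x)=g(x,y)\lambda(dy)$ for a probability measure $\lambda$. Every $g(x,\cdot)$ is $\alpha$-Lipschitz. We write $g_{\min}=\inf g\ge0$.
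\end{assumption}

\begin{assumption}\label{a2}
Assumption~\ref{a1} holds, $\Y$ is convex with nonempty interior, $\lambda$ is normalized Lebesgue measure, and every $\nabla_yg(x,\cdot)$ is $\alpha'$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
After a Borel change of coordinates, one-to-one outside a set that is null for every $O_x$, the observation takes values in the torus $\R^n/\mathbb Z^n$. There it has a density $g(x,\cdot)$ with Lipschitz gradient, and, with $0/0=0$,
\[
I=\sup_x\sum_{j=1}^n\Big(\int\frac{(\partial_j^2g(x,y))^2}{g(x,y)}\,dy\Big)^{1/2}<\infty .
\]
\end{assumption}

\begin{assumption}\label{a4}
There are states $x_0,\dots,x_n$ such that, under the uniform prior on them, the law of the posterior vector $\omega(Y)$ is not singular with respect to Lebesgue measure on the $n$-simplex.
\end{assumption}

\begin{example}\label{ex}
(i) Let $Y=b(X)+V$, with $b$ bounded and $V$ standard Gaussian in $\R^n$. Use the coordinates $\theta_j=1/(1+e^{-y_j})$, so that $\partial_{\theta_j}=(2+2\cosh y_j)\partial_{y_j}$. The new density and its derivatives vanish at the boundary of the cube, and $|\partial^2_{\theta_j}g|\le Ce^{3|y_j|}g$. Hence Assumption~\ref{a3} holds. If $b$ takes $n+1$ affinely independent values, then $\omega$ is a diffeomorphism onto the open simplex, so Assumption~\ref{a4} holds too.

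(ii) Suppose Assumption~\ref{a2} holds on $[0,1]^n$ with $g_{\min}>0$. Substitute $y_j=\phi(\theta_j)$, where $\phi(0)=0$ and $\phi'(\theta)=630\,\theta^4(1-\theta)^4$. The new density is at least $g_{\min}\prod_k\phi'(\theta_k)$. Its second derivative in $\theta_j$ is bounded by $C\theta_j^2(1-\theta_j)^2\prod_{k\ne j}\phi'(\theta_k)$. Hence Assumption~\ref{a3} holds.

In both cases $\kappa(O)<\infty$.
\end{example}

\begin{theorem}\label{thm:rates}
Bounds involving $g_{\min}$ are omitted when $g_{\min}=0$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{a1}, $\Delta_H\le\alpha L_\Y\min\{H/4,\frac12\sqrt{H/g_{\min}}\}$. Moreover, for each fixed model, prior and discount factor, $J^*(\mu,\Oh)-J^*(\mu,O)=o(L_\Y)$ as $L_\Y\to0$.
\item[(b)] Under Assumption~\ref{a2}, every quantizer satisfies
\[
\Delta_H\le C_\Y(\alpha+\alpha')\min\big\{HL_\Y^2,\ \sqrt{H/g_{\min}}\,L_\Y^{3/2}\big\},
\]
where $C_\Y$ depends only on $\Y$. Both orders are attained: for $g(\pm,y)=1\pm(y-\frac12)$ on $[0,1]$ with equal intervals as bins, $\Delta_H\ge\frac1{12}\min\{HL_\Y^2,\sqrt HL_\Y^{3/2}\}$.
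\item[(c)] Under Assumption~\ref{a3}, for each $M$ there is a quantizer with at most $M$ bins such that $\min\{1,\Delta_H\}\le12I\sqrt H\,M^{-2/n}$ for all $H$.
\item[(d)] Under Assumption~\ref{a4}, there is $c_O>0$ such that every quantizer with $M$ bins satisfies $\Delta_H\ge c_O\sqrt H\,M^{-2/n}$ for all $H$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:rates}. Under Assumptions~\ref{a3} and~\ref{a4}, the two theorems give
\[
\inf_{\psi\text{ with at most $M$ bins}}\ell_\beta(O,\psi)\asymp\min\{1,\sqrt H\,M^{-2/n}\},
\]
with constants depending only on the channel. The exponent $3/2$ in (b) is a boundary effect. By Example~\ref{ex}(ii), it disappears on a cube when the bins are suitably refined near the boundary.

\subsection{Asymptotic Analysis for Gaussian Noise}

For the Gaussian channel the worst-case loss has an explicit limit. The definition of $\ell_\beta$ applies unchanged to a countable partition.

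\begin{theorem}\label{thm:gauss}
Let $O_x=\mathcal N(x,1)$ for $x\in\R$, and let $\psi_h$ round to the nearest point of $h\mathbb Z$. If $h\to0$ and $\beta\to1$ with $h^2/\sqrt{1-\beta}\to s\in(0,\infty)$, then
\[
\ell_\beta(O,\psi_h)\longrightarrow\frac{7s}{\sqrt{49s^2+11520}}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:gauss}. The critical step size is thus $(1-\beta)^{1/4}$.

\section{Near Optimality of Finite Window Policies with Quantized Observations}\label{sec:main}

\subsection{The Combined Bound}

The algorithm is that of \cite{KBY}: choose $\psi$, $N$ and $\pi^*$, form the finite window MDP of the channel $\Oh$, and compute its optimal policy $\hat\gamma^N$. Let $\hat\Gamma^N$ be the set of deterministic, possibly time-varying policies that use only the quantized window.

\begin{theorem}\label{thm:main}
Let the channel and the quantizer be arbitrary, and let the warm-up policy use only quantized observations.
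\begin{itemize}
\item[(i)] We have
\[
J_N(O,\hat\gamma^N)-J^*(\mu_N,O)\le\osc(c)\Big[\tfrac54H\min\{1,\Delta_H\}+\mathcal E_N(\Oh)\Big].
\]
\item[(ii)] If the warm-up policy is open loop, then
\begin{align*}
J_N(O,\hat\gamma^N)-J_N^*(O)&\le\osc(c)\Big[\tfrac54H\min\{1,\Delta_{H+N}\}+\mathcal E_N(\Oh)\Big],\\
\inf_{\gamma\in\hat\Gamma^N}J_N(O,\gamma)-J_N^*(O)&\le\osc(c)\Big[\tfrac54H\min\{1,\Delta_{H+N}\}+\mathcal E_N(O)\Big].
\end{align*}
\item[(iii)] For every $O$, $\psi$ and $\beta$, there are a model with sensor $O$ and a measure $\pi^*$ with the following properties. For all $N$, $\mathcal E_N(\Oh)\le2H^2\beta^N$. For all $N$ and every warm-up policy, every quantized policy $\gamma$, with any amount of memory, satisfies
\[
J_N(O,\gamma)-J^*(\mu_N,O)\ge\tfrac1{43}H\min\{1,\Delta_H\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Proposition~\ref{prop:win} to $\Oh$, use $J_N^*(\Oh)\le J^*(\mu_N,\Oh)$, and then apply Theorem~\ref{thm:char} with prior $\mu_N$.

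(ii) We may assume $\Delta_{H+N}<1$. Take $\varepsilon\in(\Delta_{H+N},1)$ and a reconstruction $K$ with $\sup_xd_{H+N}(O_x,O_x^K)\le\varepsilon$. Lemma~\ref{lem:comp} gives, for every $\gamma$,
\begin{equation}\label{warm}
J_N(O^K,\gamma)-J_N(O,\gamma)\le\osc(c)\,\varepsilon\sum_t\beta^t\Big(\frac14+\frac{N+t+1}{H+N}\Big)=\tfrac54\osc(c)H\varepsilon .
\end{equation}
A quantized controller can simulate $O^K$ while following the open-loop warm-up. So $J_N^*(\Oh)\le J_N^*(O)+\frac54\osc(c)H\varepsilon$. Proposition~\ref{prop:win} for $\Oh$ now gives the first inequality as $\varepsilon\downarrow\Delta_{H+N}$.

For the second, take $\gamma$ in \eqref{warm} to be the window policy $\gamma^N$ of the unquantized channel, and apply Proposition~\ref{prop:win} to $O$. Realize the simulated observations as $k(\psi(Y_t),\eta_t)$, with $k$ measurable and the $\eta_t$ independent and uniform. By Fubini's theorem, some fixed sequence $(\eta_t)$ does at least as well as the random one. With that sequence the policy belongs to $\hat\Gamma^N$.

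(iii) If $\Delta_H=0$, take a model with one state and zero cost. Otherwise use the betting model with $\rho=1/H$, $W_0=\frac12$ and $\pi^*=\mu$. Whatever the warm-up, $\Theta_N$ is independent of the past, and $A_N\ge1/(4H)$ because of the last possible reset (or because $N=0$). The argument for \eqref{gain}, started at time $N$, gives a loss of at least $DH/42$. Choose $D\ge\frac{42}{43}\min\{1,\Delta_H\}$.

Every predictor in this model is a product of the law of $\Theta$ and a law for the wealth. The observations depend only on the $\Theta_t$. Given a window, the indices and resets inside it therefore have the same conditional law under the true predictor and under $\pi^*$. Couple them. The final states then agree unless no reset occurs in $N$ transitions, which has probability $\beta^N$. Hence $L_t(\Oh)\le2\beta^N$.
\end{proof}

Quantization does not increase $\kappa$. Theorem~\ref{thm:rates} therefore gives the following.

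\begin{corollary}
Under Assumption~\ref{a2}, for every quantizer,
\[
J_N(O,\hat\gamma^N)-J^*(\mu_N,O)\le\frac{3C_\Y(\alpha+\alpha')\|c\|_\infty}{(1-\beta)^2}L_\Y^2+\frac{2\|c\|_\infty}{1-\beta}\sum_{t\ge0}\beta^tL_t(\Oh).
\]
Under Assumption~\ref{a3} with $\kappa(O)<\infty$, the quantizer of Theorem~\ref{thm:rates}(c) gives
\[
J_N(O,\hat\gamma^N)-J^*(\mu_N,O)\le\frac{\osc(c)}{(1-\beta)^{3/2}}\Big[15I\,M^{-2/n}+\big(1+\sqrt2\kappa(O)\big)\Lambda_N(\Oh)\Big].
\]
\end{corollary}

\subsection{A Discussion on Theorem~\ref{thm:main}}

Under Assumption~\ref{a1}, the first term in (i) is at most $\frac58H^2\|c\|_\infty\alpha L_\Y$, and the second is at most the second term of \eqref{old}. Two points matter in this comparison.

First, the factor $\beta$ in \eqref{old} cannot be kept for small $\beta$, because the first observation is also quantized. For $N=0$ and independent states with law $\pi^*$, all $L_t$ vanish, but the loss need not vanish as $\beta\to0$.

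Second, \cite{KBY} states its result with the benchmark $J_N^*(O)$ and identifies it with $J^*(\mu_N,O)$ in the proof. These can differ, so we treat both. The open-loop restriction in (ii) is unnecessary for reconstructions with $K_i(B_i)=1$, since the simulated observation then determines the bin. This covers the bounds of Theorem~\ref{thm:rates}(a).

To make the quantization loss at most $\epsilon$ for costs in $[0,1]$, \eqref{old} asks for order $(H^2/\epsilon)^n$ bins. Under Assumption~\ref{a3}, order $(H^{3/2}/\epsilon)^{n/2}$ bins suffice. Under Assumption~\ref{a4}, this many are necessary in the worst case when $\epsilon<H/13$. The finite MDP has $M^{N+1}|\U|^N$ states, so the saving is raised to the power $N+1$. The Q-learning iteration of \cite[Theorem~8]{KBY} converges, under the conditions given there, to the solution of this same MDP. The bounds for $\hat\gamma^N$ therefore apply to the learned policy.

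\section{Concluding Remarks}

The worst-case cost of quantizing a sensor is determined, up to universal constants, by how well one observation can be simulated from its bin in the distance $d_H$. Our lower bounds range over all dynamics and costs, and a particular model can lose less, for instance if it mixes quickly. We do not claim that the window term $\mathcal E_N$ is optimal.

\appendix

\section{Proof of Proposition~\ref{prop:win}}\label{app:win}

Fix a policy $\gamma$ acting from time $N$. Let $Q_t$ be the true law of the observations and actions up to time $N+t$. Let $P_t$ be their law when the observations after time $N$ are generated by the window MDP, so that $P_0=Q_0$. Let $\tilde J(\gamma)$ be the expected cost in that MDP. Replacing $z$ by $z^N$ in the stage cost, and then $Q_t$ by $P_t$, gives
\[
|J_N(O,\gamma)-\tilde J(\gamma)|\le\tfrac12\osc(c)\sum_t\beta^t\big(L_t+\|Q_t-P_t\|_{TV}\big).
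\]
Since $\gamma^N$ minimizes $\tilde J$, it suffices to bound the sum by $\mathcal E_N(O)$. Changing one observation kernel at a time gives $\|Q_t-P_t\|_{TV}\le\sum_{k<t}L_k$. This yields the first entry.

For the second, write $z-z'=\frac12\|z-z'\|_{TV}(\nu_+-\nu_-)$ with probability measures $\nu_\pm$. Joint convexity of $\chi^2$ gives $\chi(\nu_\pm\mathcal T_uO|z'\mathcal T_uO)\le\kappa(O)$. Hence $\chi(z\mathcal T_uO|z'\mathcal T_uO)\le\kappa(O)\|z-z'\|_{TV}$. Relative entropy is at most $\chi^2$, so its chain rule and Pinsker's inequality give
\[
\|Q_t-P_t\|_{TV}^2\le2\kappa(O)^2\sum_{k<t}E\|z_{N+k}-z^N_{N+k}\|_{TV}^2 .
\]
By Cauchy--Schwarz, $\sum_t\beta^t\|Q_t-P_t\|_{TV}\le\sqrt2\kappa(O)H^{3/2}\Lambda_N$ and $\sum_t\beta^tL_t\le H\Lambda_N$. \qed

\section{Proof of Lemma~\ref{lem:bet}}\label{app:bet}

The statement involves only the Borel structure of $\Y$. By the Borel isomorphism theorem we may take $\Y$ compact metric. Let $\mathcal F$ be the set of pairs $(x,f)$ with $f$ continuous, $\osc f\le1$, $O_xf=0$ and $O_xf^2\le1/H$.

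Continuous functions suffice in the definition of $d_H(P,Q)$. Indeed, approximate a test function $f$ in $L^2(P+Q)$ by continuous functions with values in $[\inf f,\sup f]$, and rescale by factors tending to one to restore the variance constraint. Since $\mathcal F$ is closed under $f\mapsto-f$, every $K$ satisfies
\[
\sup_{(x,f)\in\mathcal F}(-O_x^Kf)\ge\Delta_H/H .
\]

The reconstructions form a weakly compact convex set, on which $K\mapsto O^K_xf$ is continuous and affine. The minimax theorem \cite{Fan} allows minimum and supremum to be exchanged for a payoff that is affine in each variable and continuous in the minimizing variable, when the latter ranges over a compact convex set. Apply it to reconstructions and finite mixtures of elements of $\mathcal F$. For $D<D'<\min\{1,\Delta_H\}$, we obtain finitely many $(x_j,f_j)\in\mathcal F$ and probabilities $p_j$ with
\[
\sum_jp_jO^K_{x_j}f_j\le-D'/H\qquad\text{for all }K.
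\]

Let $\Theta\sim p$ and $r(j,u)=f_j(u)+D'/H$ for $u\in\Y$. Then $|r|\le2$. Taking the $K_i$ to be point masses gives \eqref{unfair}. Also
\[
E\,r(\Theta,Y)=D'/H,\qquad E\,r(\Theta,Y)^2\le1/H+(D'/H)^2<2/H .
\]
So \eqref{fair} holds strictly for $a(y)=y$. By uniform continuity of the $f_j$, it still holds when $a$ rounds to a sufficiently fine finite net $\U\subset\Y$. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

The lower bounds use the following consequence of the definition of $\Delta_H$. If $p$ is a probability vector, $\osc f_j\le1$ and $\Var_{O_{x_j}}f_j\le1/H$, then
\begin{equation}\label{dual}
\frac{\Delta_H}H\ge\sum_jp_jO_{x_j}f_j-\sum_i\sup_{a\in\Y}\sum_jp_jO(B_i|x_j)f_j(a).
\end{equation}

\paragraph{Part (a).}
As in \cite{KBY}, take $K_i=\lambda(\cdot|B_i)$, ignoring null bins. Then $O^K$ has density $\bar g$, where a bar denotes the $\lambda$-average over bins. On each bin $g(x,\cdot)$ has oscillation at most $\alpha L_\Y$. So $|\bar g-g|\le\alpha L_\Y$ and $\|\bar g-g\|_{L^2(\lambda)}\le\alpha L_\Y/2$. Lemma~\ref{lem:dist} gives the bound on $\Delta_H$.

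Let $\gamma$ be optimal for $O$. Let $V_t(x_t,y_{[0,t]})$ be its expected discounted cost from time $t$ on, under $O$. This function does not depend on the quantizer. Changing the channel one time step at a time gives
\[
J(\mu,O^K,\gamma)-J(\mu,O,\gamma)=\sum_t\beta^tE^{O^K}\!\!\int V_t(X_t,Y_{[0,t-1]},y)\,(\bar g-g)(X_t,y)\,\lambda(dy).
\]
Since $\bar g-g$ integrates to zero on each bin, the integral is at most $\alpha L_\Y R_t$, where $R_t=\int|V_t-\bar V_t|\,d\lambda\le H\osc(c)$. The laws of $(X_t,Y_{[0,t-1]})$ under $O^K$ and $O$ differ by at most $t\alpha L_\Y$ in total variation. The loss is therefore at most
\[
\alpha L_\Y\sum_t\beta^tE^OR_t+O(L_\Y^2).
\]
Bin averaging is a contraction of $L^1(\lambda)$, and continuous functions are dense in that space. So $R_t\to0$ pointwise as $L_\Y\to0$, and dominated convergence finishes the proof.

\paragraph{Part (b).}
Let $h=L_\Y$. Write $\mathcal B(y,r)$ for a closed ball and $b_r$ for its volume. By convexity, $|\mathcal B(y,h)\cap\Y|\ge v_0b_h$ for $y\in\Y$, where $v_0=|\Y|/b_{\operatorname{diam}\Y}$. Put $p=3^{-n}v_0$, fix points $y_i\in B_i$, and define two Markov kernels on $\Y$.
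\begin{itemize}
\item For $y\in B_i$, $A(y,\cdot)$ is uniform on $\mathcal B(y_i,2h)\cap\Y$.
\item $S(y,\cdot)$ proposes a uniform point of $\mathcal B(y,3h)$, and stays at $y$ if that point is outside $\Y$.
\end{itemize}
For $y\in B_i$ we have $\mathcal B(y,h)\subset\mathcal B(y_i,2h)\subset\mathcal B(y,3h)$. It follows that $S\ge pA$ and $\lambda A\ge p\lambda$. By symmetry, $\lambda S=\lambda$.

The kernel $G=\sum_{k\ge0}(S-pA)^k$ is nonnegative and has total mass $1/p$. So $K=pAG$ is a Markov kernel. It depends on $y$ only through its bin, and hence is a reconstruction. From $G=\mathrm{Id}+(S-pA)G$ we get
\[
K-\mathrm{Id}=(S-\mathrm{Id})G .
\]
In particular $\lambda=\lambda K\ge p^2\lambda G$. Together with $(Gf)^2\le p^{-1}Gf^2$, this gives $\|Gf\|_{L^2(\lambda)}\le p^{-3/2}\|f\|_{L^2(\lambda)}$. The same identity gives $O_x^Kf-O_xf=\int e_x\,Gf\,d\lambda$, where
\[
e_x(y)=\frac1{b_{3h}}\int_{\mathcal B(y,3h)\cap\Y}\big(g(x,z)-g(x,y)\big)\,dz .
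\]

If $\mathcal B(y,3h)\subset\Y$, the linear term cancels and $|e_x(y)|\le\frac92\alpha'h^2$. At the remaining points $|e_x|\le3\alpha h$. These points have $\lambda$-measure at most $3nh/r_0$, where $\mathcal B(y_0,r_0)$ is a fixed ball in $\Y$. Indeed, for $\tau=3h/r_0<1$ none of them lies in $(1-\tau)\Y+\tau y_0$, and for $\tau\ge1$ the bound is trivial. Hence
\[
\|e_x\|_{L^1(\lambda)}\le C(\alpha+\alpha')h^2,\qquad\|e_x\|_{L^2(\lambda)}\le C(\alpha+\alpha')h^{3/2},
\]
with $C$ depending only on $\Y$. A test function for $d_H$, centered under $O_x$, has $|Gf|\le1/p$ and $\lambda f^2\le1/(Hg_{\min})$. The two upper bounds follow.

For the example, let $g_\pm=g(\pm,1-h/2)$ and $\eta=\frac23\min\{1,(Hh)^{-1/2}\}$. In \eqref{dual} take $p_\pm=\frac12$ and
\[
f_\pm=\pm\eta\,g_\mp\mathbf 1_{[1-h/2,1]}.
\]
These functions are admissible because $g\le3/2$. Every bin satisfies $O(B_i|+)g_-\le O(B_i|-)g_+$, so each supremum in \eqref{dual} is zero. The first sum equals $\eta\int_0^{h/2}t\,dt=\eta h^2/8$. Thus $\Delta_H\ge H\eta h^2/8$, as claimed.

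\paragraph{Part (c).}
First let $n=1$, and use equal bins of length $h$. Reconstruct by adding to the bin center an independent variable with the triangular density on $[-h,h]$. The resulting density $\Pi g$ interpolates the bin averages of $g$ linearly between the centers. Extend $g$ periodically. If $y$ lies a fraction $\theta$ of the way from one center to the next, then
\begin{equation}\label{poly}
\Pi g(y)=Eg(Z),\qquad EZ=y,\qquad\Var Z=h^2\big(\tfrac1{12}+\theta(1-\theta)\big).
\end{equation}
Here the density $k_y$ of $Z$ is the mixture of the uniform densities on the two bins, with weights $1-\theta$ and $\theta$.

Taylor's formula gives $\Pi g(y)-g(y)=\int T_y(z)g''(z)\,dz$, where $T_y(z)=E(Z-z)^+$ for $z\ge y$ and $T_y(z)=E(z-Z)^+$ for $z<y$. On the bin containing $y$ we have $T_y\le\frac12E|Z-y|\le h/2\le h^2k_y$. On the other bin, $T_y$ is at most $h$ times the probability of that bin, which is again $h^2k_y$. Elsewhere $T_y=0$. By Cauchy--Schwarz,
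\[
(\Pi g-g)^2\le h^4(\Pi|g''|)^2\le h^4\,\Pi g\cdot\Pi\big((g'')^2/g\big).
\]
Hence $(\sqrt{\Pi g}-\sqrt g)^2\le h^4\Pi((g'')^2/g)$. Since $\Pi$ preserves integrals, $\hel(g,\Pi g)^2\le h^4\int(g'')^2/g$.

In dimension $n$, take $h=1/\lfloor M^{1/n}\rfloor\le2M^{-1/n}$ and treat each coordinate in this way. Each operator $\Pi_j$ comes from a Markov kernel, so it contracts the Hellinger distance. Thus
\[
\hel(g,\Pi_1\cdots\Pi_ng)\le\sum_j\hel(g,\Pi_jg)\le4IM^{-2/n}.
\]
Now use Lemma~\ref{lem:dist} and the inequality $\min\{1,2t+t^2\}\le3t$ for $t\ge0$.

\paragraph{Part (d).}
In \eqref{dual} take $p$ uniform and $f_j(a)=-|\mathbf e_j-\omega(a)|^2/(2\sqrt H)$, where the $\mathbf e_j$ are the vertices of the simplex. These are admissible because $\osc f_j\le H^{-1/2}$. The vector $\omega(Y)$ is the conditional mean of the random vertex, so orthogonality gives
\[
\Delta_H\ge\tfrac12\sqrt H\inf_{a_1,\dots,a_M}E|\omega(Y)-\omega(a_{\psi(Y)})|^2 .
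\]
We finish with the usual volume argument. The law of $\omega(Y)$ dominates a measure of some mass $m>0$ with bounded density. For a small constant $c'>0$, any $M$ balls of radius $c'M^{-1/n}$ carry at most half of this mass. The expectation is therefore at least $\frac m2(c')^2M^{-2/n}$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $v(y)=\frac1{12}+\theta(1-\theta)$, where $\theta$ is the fractional part of $y/h$. The mean of $v^2$ over a period is $\bar v=49/720$, the constant behind the bias of the frequency polygon \cite{Scott}. Put $\sigma^2=\bar vs^2/2$. Let $G$ be standard normal with distribution function $\Phi$, and let $T$ be an independent exponential variable of mean one. Then
\begin{equation}\label{limit}
E\big[2\Phi(\sigma\sqrt T/2)-1\big]=P(T\ge4G^2/\sigma^2)=Ee^{-4G^2/\sigma^2}=\frac\sigma{\sqrt{\sigma^2+8}},
\end{equation}
which is the claimed limit. Write $\tau=(t+1)/H$. Under the weights $(1-\beta)\beta^t$, the variable $\tau$ has mean one and converges in law to $T$. Fix $\delta>0$.

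\paragraph{Upper bound.}
Use the triangular reconstruction, and let $\xi_x=dO_x^K/dO_x-1$. By \eqref{poly} and Taylor's formula,
\[
\xi_x(y)=\tfrac12h^2v(y)\big((y-x)^2-1\big)+O\big(h^3e^{2|y-x|}\big).
\]
We have $O_x\xi_x=0$. Since $v$ has period $h$, we also have $HO_x\xi_x^2\to\sigma^2$ and $HO_x|\xi_x|^3\to0$, uniformly in $x$.

Let $\Psi(w,\zeta)=E(1-\zeta e^{\sqrt wG-w/2})^+$. Then
\[
\Psi(w,\zeta)\ge(1-\zeta)^+,\qquad\partial_w\Psi=\tfrac12\zeta^2\partial_\zeta^2\Psi,\qquad\Psi(w,1)=2\Phi(\sqrt w/2)-1 .
\]
For $w\ge\delta$, each derivative of $\Psi$ in $(w,\log\zeta)$ is bounded, because $\Psi$ is a Gaussian convolution of a bounded function. The second order expansion of $\Psi(w,\zeta(1+\xi))$ in $\xi$ therefore has remainder at most $C_\delta|\xi|^3$. This follows from Taylor's formula for $|\xi|\le\frac12$, and from boundedness otherwise. Consequently, uniformly in $x$, $\zeta$ and $w\ge\delta$,
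\[
O_x\Psi(w,\zeta(1+\xi_x))=\Psi(w+\sigma^2/H,\zeta)+o(1/H).
\]

Fix any model and policy. The likelihood ratio of the trajectory up to time $t$ under $O^K$ with respect to $O$ is $\zeta_t=\prod_{k\le t}(1+\xi_{b(X_k)}(Y_k))$. The expected costs at time $t$ differ by at most
\[
E^O(1-\zeta_t)^+\le E^O\Psi(\delta,\zeta_t)\le\Psi(\delta+\sigma^2\tau,1)+\tau\,o(1).
\]
Average over $t$, pass to the limit, and let $\delta\to0$. This bounds $\limsup\ell_\beta$ by \eqref{limit}.

\paragraph{Lower bound: one stage.}
For $a\in\R$, let $\underline a=h\lfloor a/h\rfloor$ and define the penalty
\[
q(x,a)=v(a)\min\big\{(x-\underline a)(x-\underline a-h)-1-h^2/12,\ 1/h\big\}.
\]
Then $|q|\le1/h$ for $h\le1$. Let $\mathcal I$ be an interval made of finitely many bins. Suppose first that $Y$ is uniform on $\mathcal I$ and $X=Y+G$, with $G$ independent of $Y$. Without the truncation at $1/h$, we would have
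\[
E[q(X,a)\,|\,Y=y]=v(a)\big[(y-\underline a)(y-\underline a-h)-h^2/12\big].
\]
At $a=y$ this equals $-h^2v(y)^2$. Its average over the bin centered at $\underline a+kh$ is $v(a)h^2k(k-1)$, which is nonnegative for every integer $k$.

For $|y-a|\le3$, truncation changes the conditional mean by $O(h^3)$, by a Gaussian moment bound. For $|y-a|\ge2$ and small $h$, the truncated conditional mean is nonnegative. To see this, divide by $v(a)$. The result increases with $|y-\underline a-h/2|$, which is at least $3/2$, and at $3/2$ it tends to $9/4$. Each bin falls entirely under one of these two cases. Hence, for an absolute constant $C$ and every rule $\hat a$,
\[
Eq(X,\hat a(\psi_h(Y)))\ge-Ch^3,\qquad Eq(X,Y)=-\bar vh^2+O(h^3),\qquad Eq(X,Y)^2\to2\bar v .
\]

Now let $X$ be uniform on $\mathcal I$ and $Y=X+G$, with $G$ independent of $X$. This changes the joint law by $O(1/|\mathcal I|)$ in total variation. For $|\mathcal I|\ge h^{-4}$ the three relations persist, with a larger $C$. The function $q(x,\cdot)$ is bounded and continuous off $h\mathbb Z$. So the last two relations also persist when the action $Y$ is replaced by a sufficiently fine rounding $a(Y)$ to a finite set $\U$.

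Put $r=-(q+Ch^3)/\sqrt{2\bar vH}$. Every quantized rule has $Er\le0$, while
\begin{equation}\label{clt}
\sup|r|\to0,\qquad HE\,r(X,a(Y))\to\sigma,\qquad HE\,r(X,a(Y))^2\to1 .
\end{equation}

\paragraph{Lower bound: the model.}
Let the sensor inputs $x_0,x_1,\dots$ be independent and uniform on $\mathcal I$. The hidden state records the current input and all earlier inputs and actions. Put $r_k=r(x_k,U_k)$ and $S_k=\sum_{l<k}r_l$. For each $t$, with $\tau=(t+1)/H$, define a separate wealth process on $0\le k\le t+1$ by
\[
F_k(z)=\Phi\Big(\frac{z-\sigma\tau/2}{\sqrt{\delta+\tau-k/H}}\Big),\qquad W_0=F_0(0),\qquad W_{k+1}=W_k+F_k'(S_k)\,r_k .
\]
The process is frozen once it leaves $[-\delta,1+\delta]$. The cost at time $t$ is $-W_{t+1}$. Since $0\le F_k'\le\delta^{-1/2}$, the cost function has oscillation at most $1+2\delta+o(1)$.

Under every quantized policy $W$ is a supermartingale. So $EW_{t+1}\le\Phi(-y_\tau)$, where $y_\tau=\sigma\tau/(2\sqrt{\delta+\tau})$.

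Under $U_k=a(Y_k)$, the $r_k$ are independent and identically distributed. Let $\tau$ converge to a finite limit. Since $F$ solves the backward heat equation in the time $k/H$,
\[
F_{k+1}(S_{k+1})-F_k(S_k)-F_k'(S_k)r_k=\tfrac12F_k''(S_k)\big(r_k^2-\tfrac1H\big)+O\big(|r_k|^3+|r_k|/H+H^{-2}\big).
\]
By \eqref{clt}, we have $HEr_k^4\to0$ and $H|Er_k^2-1/H|\to0$, and the remainders have total expectation $o(1)$. Doob's inequality shows that the partial sums of the right side tend to zero in probability, uniformly over $k\le t$. So, with probability tending to one, $W$ is never frozen, and $W_{t+1}-F_{t+1}(S_{t+1})\to0$ in probability. By the central limit theorem, $S_{t+1}$ is asymptotically $\mathcal N(\sigma\tau,\tau)$. Hence $EW_{t+1}-\Phi(y_\tau)\to0$.

Normalizing the cost and averaging over $t$ gives
\[
\liminf\ell_\beta\ge\frac{E[2\Phi(y_T)-1]}{1+2\delta}.
\]
As $\delta\to0$, the right side tends to \eqref{limit}. \qed

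\end{document}
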